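# Deterministic Online Medians under a Relaxed Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mettu and Plaxton showed that the online median problem remains constant-competitive when the distances satisfy only $d(x,z)\le\lambda(d(x,y)+d(y,z))$ for a constant $\lambda$. Known results place the best ratio between $\Omega(\lambda)$ and $O(\lambda^4)$. Our main result is a weighted instance on which every ordering has competitive ratio at least $\lambda^{5/2-o(1)}$ as $\lambda\to\infty$. The exponent is within $1/6$ of optimal: we prove that every instance has an ordering with ratio $O(\lambda^{8/3}\log\lambda)$, although we do not find it in polynomial time. The lower bound is specific to deterministic orderings, since a polynomial-time randomized algorithm achieves expected ratio $O(\lambda^2\log^4\lambda)$ for each number of facilities. When $d$ is the $p$th power of a metric, we show that the optimal ratio is $(3+o(1))^p$ as $p\to\infty$, with or without randomization.

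**Key words.** online median, incremental clustering, relaxed triangle inequality, lower bounds

## 1. Introduction

Consider a firm that builds its depots one at a time and wants the depots built so far to be nearly as good as the best set of the same size. Mettu and Plaxton [10] proved that a suitable building order exists when service costs are distances in a metric. Service costs often fail to be metric; for example, they may grow as a power of distance. To cover such cases, Mettu and Plaxton extended their result to costs that violate the triangle inequality by a factor of at most $\lambda$. The competitive ratio then depends on $\lambda$.

In this paper, we ask how small this dependence can be made. The answer turns on a feature that has no counterpart in a metric: moving a depot by an arbitrarily small amount can multiply its distance to faraway customers by $\lambda$. We show that an instance can force a deterministic algorithm to make such a move at every depot it builds early on. A randomized algorithm can avoid doing so, and the optimal ratios in the two models differ by a power of $\lambda$.

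### 1.1. Problem definitions

An instance consists of a finite set $U$, nonnegative weights $w$, and a nonnegative symmetric function $d$ with $d(x,y)=0$ iff $x=y$. We call $d$ a *weakly $\lambda$-approximate metric* if
$$d(x,z)\le\lambda\,(d(x,y)+d(y,z))$$
for all $x,y,z$. The $p$th power of a metric is weakly $2^{p-1}$-approximate. We assume throughout that $\lambda\ge2$. Logarithms are to base 2.

A *client* is a point of positive weight. For nonempty $X\subseteq U$, let $cost(X)=\sum_y w(y)\,d(y,X)$, and let $opt_k$ be the least cost of a set of size $k$. Given an ordering of $U$, let $Z_k$ be the set of its first $k$ points. The *competitive ratio* of the ordering is the least $\rho$ such that $cost(Z_k)\le\rho\cdot opt_k$ for all $k\ge1$. For a random ordering, we require $E[cost(Z_k)]\le\rho\cdot opt_k$ for each $k$. As in [10], the whole instance is known in advance and every point may be used as a facility.

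### 1.2. Previous work

For metrics, Mettu and Plaxton [10] gave an upper bound below 30 and a lower bound of 2. Chrobak, Kenyon, Noga, and Young [3] and Lin, Nagarajan, Rajaraman, and Williamson [9] obtained ratios of 8 (deterministic) and $2e$ (randomized) from optimal offline solutions. Chrobak and Hurand [2] proved bounds of $2.01$ and $2+4\sqrt2$. Kozma [8] showed that 2 is optimal for the $k$-center objective, by playing many values of $k$ against one another.

Chrobak et al. [3] also give ratios of $8\kappa^2$ and $2e\kappa^2$ when the triangle inequality for paths of three steps holds to within a factor $\kappa$. A weakly $\lambda$-approximate metric has $\kappa\le\lambda^2$, which yields $O(\lambda^4)$. For $p$th powers, their argument applied to the $p$th roots of the costs yields $8^p$. The star example of [10] gives lower bounds of $\Omega(\lambda)$ and $\Omega(2^p)$. We know of no better published bounds for large $\lambda$ or $p$. Recent work on constant $p$ [4, 6] concentrates on running time.

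Our upper bounds borrow several ideas.

- The use of optimal solutions with geometrically decreasing costs comes from [3, 9].
- Bounding the number of centers by a family of disjoint balls, with preference given to heavy points, is familiar from work on $k$-center [5, 7, 11]. The constant 3 already appears in the weighted greedy algorithm of Dyer and Frieze [5].
- Locating a center through balls of decreasing radius, and matching wasted centers to unserved clusters, are ideas of [10].
- Inequality (8) below is a variant of the basic estimate for $k$-means++ [1].

### 1.3. Contributions

We prove the following bounds on the best competitive ratio.

| Distances | Orderings | Lower bound | Upper bound |
|---|---|---|---|
| weakly $\lambda$-approximate | deterministic | $\lambda^{5/2}\,2^{-O(\sqrt{\log\lambda})}$ | $O(\lambda^{8/3}\log\lambda)$ |
| $p$th powers, $p\ge3$ | deterministic or randomized | $3^p\,2^{-O(\sqrt p)}$ | $O(3^p\,p\log p)$ |

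The lower bounds hold regardless of running time. They use nonuniform weights and points of weight zero, as the model of [10] permits. The upper bounds in the table are existence results that start from optimal offline solutions.

To show that the first lower bound is caused by determinism, we also give a polynomial-time randomized algorithm with ratio $O(\lambda^2\log^4\lambda)$. Randomization therefore improves the optimal ratio by a factor of at least $\lambda^{1/2-o(1)}$. For $p$th powers, the same algorithm has ratio $O(3^pp^4)$.

These results also limit the approach of [10] to powers of metrics. A deterministic guarantee that uses only the weak triangle inequality cannot be better than $(2^{5/2}-o(1))^p\approx5.66^p$, whereas the correct base is 3.

### 1.4. Outline

Section 2 proves the lower bounds. Section 3 constructs the deterministic ordering, and section 4 presents the randomized algorithm. Section 5 states what remains open.

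## 2. Lower bounds

Fix an integer $m\ge1$. Let $N=2^m+1$, and for $0\le j\le m$ let $k_j=2^{m+1}-2^{m-j}$. Both lower bounds use the following bipartite graph $G$.

(i) The *terminals* are the vertices $y_a$ and the *satellites* $x^j_{a,b}$, where $1\le a\le N$, $1\le j\le m$, and $1\le b\le2^{m-j}$. We call $j$ the *stage* of the satellite. The number of terminals is $\tau=N2^m$, and $k_m\le\tau\le2\cdot4^m$.

(ii) The remaining vertices are *hubs*. The hub $g$ is adjacent to every $y_a$. The *row hub* $h^j_a$ is adjacent to $y_a$ and to $x^j_{a,b}$ for all $b$. The *column hub* $c^j_b$ is adjacent to $x^j_{a,b}$ for all $a$; these satellites form a *column* of stage $j$.

(iii) Two terminals are *neighbors* if they are equal or adjacent to a common hub.

(iv) The set $X_0$ consists of $g$ and all column hubs. For $j\ge1$, the set $X_j$ consists of the row hubs of stage $j$ and the column hubs of all other stages. Note that $|X_j|=k_j$ for all $j$.

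### 2.1. A counting argument

**Lemma 2.1.** *Let $S_0\subseteq\dots\subseteq S_m$ be sets of terminals with $|S_j|\le k_j$. Then either*

*(a) for some $j<m$, some satellite of stage $j+1$ has no neighbor in $S_j$, or*

*(b) some $y_a$ does not belong to $S_m$.*

*Proof.* Assume that (a) fails. We show by induction that $S_j$ meets every column of stage at most $j$. This is vacuous for $j=0$.

There are $2^m-2^{m-j}$ such columns. So if the claim holds for $j$, then at most $k_j-(2^m-2^{m-j})=N-1$ members of $S_j$ are not satellites of stage at most $j$. For $j=m$, this gives (b). For $j<m$, it gives an index $a$ such that $S_j$ contains neither $y_a$ nor any $x^{j+1}_{a,b}$. All other neighbors of $x^{j+1}_{a,b}$ lie in its column. Since (a) fails, $S_j$, and hence $S_{j+1}$, meets every column of stage $j+1$. ∎

### 2.2. Weakly λ-approximate metrics

Let $L=\sqrt\lambda$, $q=L^{1/m}$, and $\sigma_j=Lq^{-j}$. Edges of $G$ at $g$, and edges between a row hub and a satellite, have length $L$. All other edges have length 1. Let $\omega(y_a)=1$ and $\omega(x^j_{a,b})=q^{-j}$. By inspection,

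$$\text{each terminal }v\text{ has an edge of length at most }\sigma_j/\omega(v)\text{ to }X_j,\qquad 0\le j\le m.\tag{1}$$

We obtain a graph $G'$ from $G$ as follows. Let $M=\lceil\lambda^4\rceil$ and $\varepsilon=\lambda^{-3}$.

(i) Each terminal $v$ is replaced by $M$ *copies* of weight $\omega(v)/M$. Each copy has the same edges to the hubs as $v$. We call these the *main* edges. Hubs have weight zero.

(ii) For each terminal $v$, we add an *anchor* of weight $\omega(v)/\lambda$.

(iii) The copies of all terminals are numbered $u_1,\dots,u_{M\tau}$. The copy $u_i$ is joined to the anchor of its terminal by an edge of length $\varepsilon^i$.

Let $U$ be the vertex set of $G'$. A *bracketing* of a walk is a full binary tree whose leaves, from left to right, are the steps of the walk. Its *value* is the maximum over the steps $e$ of $\lambda^{\mathrm{depth}(e)}\cdot\mathrm{length}(e)$. For $x\ne y$, let $d(x,y)$ be the least value of a bracketing of a walk from $x$ to $y$.

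Joining two trees under a new root shows that $d(x,z)\le\lambda\max\{d(x,y),d(y,z)\}$. Thus $d$ is a weakly $\lambda$-approximate metric. We use two elementary facts about bracketings: the numbers $2^{-\mathrm{depth}(e)}$ sum to 1, and a step that is neither first nor last has depth at least 2.

We can now state the main result. Taking $m=\lceil\sqrt{\log\lambda}\,\rceil$ gives the bound announced in section 1.3.

**Theorem 2.2.** *Every ordering of this instance has competitive ratio at least $\lambda^{5/2-1/(2m)}/4^{m+1}$.*

*Proof.* We may assume that the ratio is less than $\lambda^{5/2}/2$. By Lemma 2.3 below, the first $\tau$ points are then the anchors. By Lemma 2.5, some $j$ has $cost(Z_{k_j})\ge\sigma_j\lambda^{5/2}/q$. By Lemma 2.4, $opt_{k_j}\le2\tau\sigma_j\le4^{m+1}\sigma_j$. ∎

The anchors carry little of the total weight. Nevertheless, they must be chosen first, because each copy is a costly choice for one particular value of $k$.

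**Lemma 2.3.** *In an ordering with ratio less than $\lambda^{5/2}/2$, the first $\tau$ points are the anchors.*

*Proof.* For $1\le i\le M\tau+1$, let $P_i$ consist of the anchors and $u_1,\dots,u_{i-1}$. We show by downward induction that $P_i$ is a prefix of the ordering. This holds for $i=M\tau+1$, since that set is the only one of its size with cost zero.

Suppose that $P_{i+1}$ is a prefix and $P_i$ is not. Then the prefix of size $|P_i|$ is $P_{i+1}\setminus\{v\}$ for some $v\ne u_i$. Copies have weight between $1/(LM)$ and $1/M$, so $cost(P_i)\le2\varepsilon^i/M$.

If $v=u_l$ with $l<i$, then every edge at $v$ has length at least $\varepsilon^{i-1}$. The prefix therefore costs at least $\varepsilon^{i-1}/(LM)$.

If $v$ is an anchor, then walks from $v$ along edges shorter than $\varepsilon^i$ reach only $v$ and copies $u_l$ with $l>i$. None of these is in the prefix, so the prefix costs at least $\varepsilon^i/(\lambda L)$.

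In both cases the ratio is at least $\lambda^{5/2}/2$, a contradiction. ∎

**Lemma 2.4.** *For $0\le j\le m$, $cost(X_j)\le2\tau\sigma_j$.*

*Proof.* By (1), the copies of a terminal $v$ together contribute at most $\sigma_j$. Its anchor has a walk of two steps to $X_j$ with value at most $\lambda\sigma_j/\omega(v)$, and so also contributes at most $\sigma_j$. ∎

**Lemma 2.5.** *If the first $\tau$ points of an ordering are the anchors, then $cost(Z_{k_j})\ge\sigma_j\lambda^{5/2}/q$ for some $j$.*

*Proof.* Apply Lemma 2.1, with $S_j$ the set of terminals whose anchors lie in $Z_{k_j}$.

In case (a), let $v$ be the satellite in question. A walk from a copy of $v$ to an anchor in $Z_{k_j}$ has at least four steps along main edges, and at least one further step. The main steps cannot all have depth at most 2, since the numbers $2^{-\mathrm{depth}(e)}$ would then sum to more than 1. Main edges have length at least 1, so every bracketing has value at least $\lambda^3$. The copies of $v$ thus contribute at least $\lambda^3q^{-j-1}=\sigma_j\lambda^{5/2}/q$.

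In case (b), consider a walk from a copy of $y_a$ to an anchor in $Z_{k_m}$. The first copy of another terminal on this walk is entered from $g$ or from some $h^j_a$, along an edge of length $L$. This step begins at a hub and ends at a copy, so it is neither first nor last. Every bracketing therefore has value at least $\lambda^2L$. The copies of $y_a$ contribute at least $\lambda^{5/2}$, and $\sigma_m=1$. ∎

### 2.3. Powers of metrics

The same graph, without anchors, gives our second lower bound. Taking $m=\lceil\sqrt p\,\rceil$ below yields $3^p2^{-O(\sqrt p)}$.

**Theorem 2.6.** *For every $p\ge1$ and $m\ge1$, there is an instance in which $d$ is the $p$th power of a metric and every random ordering has competitive ratio at least $3^pe^{-p/(2m)}/(2(m+1)4^m)$.*

*Proof.* Let $t_j=1+j/m$ and $s_j=3/(1+t_j)$, so that $s_0=3/2$ and $s_m=1$. Give the edges of $G$ the following lengths:

- $3/2$ for the edges at $g$;
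- $s_j$ for $h^j_ay_a$;
- $s_jt_j$ for $h^j_ax^j_{a,b}$;
- $t_j$ for $c^j_bx^j_{a,b}$.

Let $d$ be the $p$th power of the shortest-path metric. Set $w(y_a)=1$ and $w(x^j_{a,b})=t_j^{-p}$, and give the hubs weight zero. Then $cost(X_j)\le\tau s_j^p$.

Since $opt_\tau=0$, a finite ratio requires that the first $\tau$ points be the terminals with probability 1. Apply Lemma 2.1 to the sets $Z_{k_j}$. A passage from one terminal through a hub to another has length $2t_i$ if the hub is a column hub of stage $i$, and length at least 3 otherwise.

In case (b), $cost(Z_{k_m})\ge3^p=3^ps_m^p$.

In case (a), let $t=t_{j+1}$. A shortest path from the satellite to $Z_{k_j}$ makes at least two passages. The first two do not both use column hubs, and a column hub used by either of them has stage $j+1$. The path therefore has length at least
$$\min\{6,\;3+2t\}\ge\frac{9t}{1+t}=3s_{j+1}t.$$
The inequality holds because $t\le2$ and $2t^2-4t+3>0$. Since $s_j/s_{j+1}\le1+1/(2m)$, we obtain $cost(Z_{k_j})\ge3^pe^{-p/(2m)}s_j^p$.

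In either case, $\sum_{j=0}^m cost(Z_{k_j})/s_j^p\ge3^pe^{-p/(2m)}$. If the ratio is $\rho$, the expectation of this sum is at most $\rho(m+1)\tau$. The theorem follows. ∎

## 3. Deterministic placement

For any $\Lambda\ge2\lambda$, a weakly $\lambda$-approximate metric satisfies

$$d(x,z)\le\Lambda\max\{d(x,y),d(y,z)\}.\tag{2}$$

In particular, if two points are joined by at most four steps, each of length at most $b$, then their distance is at most $\Lambda^2b$.

We use two settings of the parameters $\Lambda$, $\mu$, and $\eta$. In general, we take $\Lambda=\max\{2\lambda,8\}$, $\mu=\Lambda^{2/3}$, and $\eta=1$. For $p$th powers with $p\ge3$, we take $\Lambda=\mu=2^p$ and $\eta=p^{-p}$. In both settings $4\le\mu\le\Lambda$. Let $h=\lceil\log(2\Lambda^2/\eta)\rceil$. We assume that $opt_1>0$, as the problem is trivial otherwise. The following definitions refer to an integer *time* $t\ge0$.

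(i) Let $k(t)$ be the least $k$ with $opt_k\le2^{-t}opt_1$, and let $X_t$ be an optimal set of size $k(t)$.

(ii) The *radius* of a client $y$ is
$$D_y(t)=\sum_{s\ge0}2^{\,s-t-|s-t|/(8h)}\left(d(y,X_s)+\frac{2^{-s}opt_1}{w(U)}\right).$$
Its *ball* is $B_y(t)=\{u\in U\mid d(y,u)\le D_y(t)\}$.

(iii) A client $x$ is *stable* at time $t$ if every client $y$ whose ball $B_y(t)$ meets $B_x(t)$ has $D_y(t)\ge D_x(t)/\mu$.

(iv) A *thread* started from $x$ at time $t_0$ consists of clients $x(t)$ for $t\ge t_0$, with $x(t_0)=x$, and a point $c$ called its *limit*. Its ball at time $t$ is $B_{x(t)}(t)$. We require the following for all $t\ge t_0$.

- (T1) $B_{x(t)}(t)\subseteq B_x(t_0)$.
- (T2) $d(x(t),c)\le\eta D_{x(t)}(t)$.
- (T3) If $t_0\le s\le t$ and $B_y(s)$ meets $B_{x(t)}(t)$, then $D_{x(t)}(t)\le2\mu D_y(s)$.

The term $s=t$ in (ii) shows that $B_y(t)$ meets $X_t$. Summing over the clients gives

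$$\sum_y w(y)D_y(t)=O(h)\cdot2^{-t}opt_1.\tag{3}$$

Comparing the series term by term shows that every radius is positive and decreases to zero, and that

$$2^{-1/2}\le2^{\,t'-t}\,D_y(t')/D_y(t)\le2^{1/2}\qquad\text{for }t\le t'\le t+4h.\tag{4}$$

Thus the ratio of two radii changes by at most a factor of 2 in $4h$ time steps.

The following lemma is proved in section 3.3.

**Lemma 3.1.** *If $x$ is stable at time $t_0$, then a thread can be started from $x$ at time $t_0$.*

### 3.1. Algorithm

We say that a thread *blocks* a client $y$ at time $t$ if $B_y(t)$ meets the ball of the thread at some time $t'\ge t$. For $t=0,1,\dots$, repeat the following steps while some stable client is not blocked by a thread already started.

1. Start a thread from such a client.
2. Append the limit of the thread to the ordering, unless it is already present.

Lemma 3.3 below shows that at most $|U|$ threads are ever started. The remaining points are placed last, in any order.

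### 3.2. Competitive ratio

**Theorem 3.2.** *The ordering has competitive ratio $O(\lambda^{8/3}\log\lambda)$. For $p$th powers with $p\ge3$, it has competitive ratio $O(3^pp\log p)$.*

*Proof.* Let $\Gamma$ be the factor in Lemma 3.4 below. By Lemmas 3.3 and 3.4 and by (3), $cost(Z_k)=O(\Gamma h)\,2^{-t}opt_1$ whenever $opt_k\le2^{-t}opt_1$. If $opt_k>0$, take the largest such $t$. If $opt_k=0$, let $t$ tend to infinity. Finally, $h=O(\log\lambda)$ in the first setting and $h=O(p\log p)$ in the second. ∎

**Lemma 3.3.** *At most $k(t)$ threads are started up to and including time $t$.*

*Proof.* Consider two of these threads, and suppose that the later one was started from $x$ at time $s$. By (T1), its ball at time $t$ lies in $B_x(s)$. Since $x$ was not blocked, $B_x(s)$ is disjoint from the ball of the earlier thread at time $t$. Hence the balls of the threads at time $t$ are pairwise disjoint. Each of them meets $X_t$. ∎

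**Lemma 3.4.** *For each client $y$ and time $t$, some thread started by time $t$ has a limit $c$ with $d(y,c)\le\Gamma D_y(t)$. Here $\Gamma=2\Lambda^{8/3}$ in the first setting and $\Gamma=2e\cdot3^p$ in the second.*

*Proof.* Scale distances so that $D_y(t)=1$, and let $y_0=y$. As long as $y_j$ is not stable, choose a client $y_{j+1}$ with $D_{y_{j+1}}(t)<D_{y_j}(t)/\mu$ and a point $o_{j+1}$ in $B_{y_j}(t)\cap B_{y_{j+1}}(t)$. The process ends at a stable client $y_m$.

When the loop for time $t$ ends, some thread blocks $y_m$. Let $c$ be its limit, and let $o_{m+1}$ be a point of $B_{y_m}(t)\cap B_{x'}(t')$, where $x'$ is the client of the thread at time $t'\ge t$. Consider the sequence
$$y_0,\;o_1,\;y_1,\;\dots,\;o_m,\;y_m,\;o_{m+1},\;x',\;c.$$
The steps incident to $y_j$ have length at most $\mu^{-j}$. By (T3) and (T2), the last two steps have lengths at most $2\mu^{1-m}$ and $2\eta\mu^{1-m}$.

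In the second setting, the triangle inequality for $d^{1/p}$ gives
$$d(y,c)^{1/p}\le(3-2^{1-m})+2^{1-m}\,2^{1/p}(1+1/p)\le3\cdot2^{1/p}(1+1/p),$$
as required.

In the first setting, $\mu^3=\Lambda^2$, and $d(o_j,o_{j+1})\le\Lambda\mu^{-j}$ for $1\le j\le m$. We claim that

$$d(o_j,c)\le2\Lambda^3\mu^{-j},\qquad1\le j\le m+1.\tag{5}$$

We argue by downward induction on $j$.

- For $j=m+1$, (2) gives the bound $2\Lambda\mu^{2-j}$, which suffices since $\mu\le\Lambda$.
- For $j\in\{m-1,m\}$, the sequence $o_j,\dots,o_{m+1},x',c$ has at most four steps, each of length at most $2\Lambda\mu^{-j}$.
- For $j\le m-2$, the same is true of $o_j,o_{j+1},o_{j+2},o_{j+3},c$. Indeed, by induction its last step has length at most $2\Lambda^3\mu^{-j-3}=2\Lambda\mu^{-j}$.

This proves (5). If $m=0$, the original sequence has three steps of length at most $2\mu$, so $d(y,c)\le2\Lambda^2\mu=2\Lambda^{8/3}$. If $m\ge1$, then $d(y,o_2)\le\Lambda^2/\mu=\Lambda^{4/3}$, and (5) gives $d(o_2,c)\le2\Lambda^{5/3}$. The lemma follows from (2). ∎

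### 3.3. Proof of Lemma 3.1

Informally, the relative sizes of the radii drift slowly, and we compensate by moving the thread a short distance every $3h$ time steps.

Let $t_i=t_0+3hi$. We choose clients $x_0=x,x_1,\dots$, write $r_i=D_{x_i}(t_i)$, and maintain the invariant

$$d(x_i,y)\le r_i\ \Longrightarrow\ D_y(t_i)\ge r_i/\mu\qquad\text{for every client }y.\tag{6}$$

This holds for $i=0$ by stability. If some client $y$ within distance $2^{-2h}r_i$ of $x_i$ has $D_y(t_i)<r_i/\sqrt\mu$, let $x_{i+1}$ be such a client. Otherwise, let $x_{i+1}=x_i$.

In either case, $D_{x_{i+1}}(t_i)\le r_i$, and every client $y$ within distance $2^{-2h}r_i$ of $x_{i+1}$ satisfies $D_y(t_i)\ge D_{x_{i+1}}(t_i)/\sqrt\mu$. In the second case this is immediate. In the first case, $d(x_i,y)\le\Lambda2^{-2h}r_i\le r_i$, so it follows from (6). By (4), $r_{i+1}\le2^{-2h}r_i$, and ratios of radii change by at most a factor of 2 between $t_i$ and $t_{i+1}$. Since $2\sqrt\mu\le\mu$, invariant (6) holds for $i+1$.

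As $U$ is finite and $r_i\to0$, the sequence $x_i$ is eventually constant. Let $c$ be its final value. Since $\Lambda r_{i+1}\le r_i$, downward induction with (2) gives $d(x_i,c)\le\Lambda2^{-2h}r_i$.

Set $x(t)=x_0$ for $t_0\le t<t_0+h$, and set $x(t)=x_{i+1}$ for $t_i+h\le t<t_{i+1}+h$. A time $t$ assigned to $x_i$ is less than $t_i+h$, so $D_{x_i}(t)\ge2^{-h-1}r_i$. Together with the bound on $d(x_i,c)$ and the choice of $h$, this proves (T2).

For $t<t_0+h$, (T1) is immediate. If $B_y(s)$ meets $B_x(t)$, then $B_y(t_0)$ meets $B_x(t_0)$. Stability and (4) give $D_x(t)\le2\mu D_y(t)\le2\mu D_y(s)$, which is (T3).

Now let $t_i+h\le t<t_{i+1}+h$. By (4), $D_{x(t)}(t)\le2^{1-h}r_i\le r_i/\Lambda^2$. Hence, by (2),

$$d(x(t),u)\le\Lambda D_{x(t)}(t)\ \Longrightarrow\ u\in B_{x_i}(t_i).\tag{7}$$

In particular, $B_{x(t)}(t)\subseteq B_{x_i}(t_i)$. This includes the case $t=t_{i+1}$, so (T1) follows by induction on $i$.

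For (T3), we may assume that $D_y(s)\le D_{x(t)}(t)$. Since the two balls meet, $d(x(t),y)\le\Lambda D_{x(t)}(t)$. By (7) and (6), $D_y(t_i)\ge r_i/\mu\ge D_{x(t)}(t_i)/\mu$. Since $t-t_i\le4h$, (4) gives $D_{x(t)}(t)\le2\mu D_y(t)\le2\mu D_y(s)$. ∎

## 4. Randomized placement

In this section, we show that randomization escapes Theorem 2.2. Let $\Lambda$ be the least power of two that is at least $2\lambda$, and let $\ell=\log\Lambda$. Let $R=\Lambda^2$ in general, and let $R=8\cdot3^p$ for $p$th powers with $p\ge2$ and $\lambda=2^{p-1}$. In both cases $R\ge4\Lambda$.

To give meaning to $d(y,Z_0)$, we begin with a dummy facility whose distance to every point is the diameter of $U$. It has no effect on $cost(Z_k)$ for $k\ge1$. We write $B(v,r)$ for the set of clients within distance $r$ of $v$.

### 4.1. Algorithm

The algorithm keeps a counter $N_j(y)$, initially zero, for each client $y$ and integer $j$. Round $i=0,1,\dots$ consists of the following steps.

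1. For each $v\in U$ and each integer power of two $r$, let $T(v,r)$ be the set of clients $y$ in $B(v,r/(2\Lambda))$ with $d(y,Z_i)\ge r$. Choose a pair maximizing $r\cdot w(T(v,r))$. Denote its scale by $r_i$, its set by $T_i$, the weight of that set by $W_i$, and the maximum by $g_i=r_iW_i$.
2. Let $j=\lfloor\log W_i\rfloor$ be the *class* of the round. Take the least $\nu$ for which $Q_i=\{y\in T_i\mid N_j(y)\le\nu\}$ has weight at least $W_i/2$.
3. Choose $z_i\in Q_i$ with probability proportional to weight, and append it to the ordering. Increment $N_j(y)$ for all $y\in Q_i$.

The rounds end when every client has been chosen, and the other points are placed last. Only scales between half the least positive distance and the diameter need be examined, so the running time is polynomial. The counters prevent a light point from being offered repeatedly while heavier points near it are passed over.

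### 4.2. Competitive ratio

Fix $k$ and an optimal set $X$ of size $k$. Partition $U$ into $k$ *cells* by assigning each point to a nearest member of $X$, and write $D(y)=d(y,X)$.

For a client $c$ and a round $i$, let $e(y)=\min\{d(y,Z_i),d(y,c)\}$. A *victim* is a client $y$ in the cell of $c$ with $e(y)>R\,D(y)$. Let $harm_i(c)$ be the sum of $w(y)e(y)$ over the victims.

**Theorem 4.1.** *The algorithm has competitive ratio $O(R\ell^4)$. This is $O(\lambda^2\log^4\lambda)$ in general and $O(3^pp^4)$ for $p$th powers with $p\ge2$.*

*Proof.* We use Lemmas 4.2 and 4.3 below. Suppose that the cell of a client $y$ first receives a chosen point in round $i<k$. We then set $\varphi(y)=d(y,Z_{i+1})$. Let $\Phi$ be the sum of $w(y)\varphi(y)$ over all such clients. Then $\Phi\le R\cdot opt_k+\sum_i harm_i(z_i)$, and so $E[\Phi]=O(R\ell^3)\,opt_k$ by Lemma 4.3.

Call a round $i<k$ *wasted* if the cell of $z_i$ already contains a chosen point. If fewer than $k$ rounds occur, then $cost(Z_k)=0$. Otherwise, the number of cells without a chosen point equals the number of wasted rounds. By Lemma 4.2(iii), each such cell costs at most $R$ times its optimal cost, plus $6\ell g_{k-1}$. The $g_i$ are nonincreasing, so
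$$cost(Z_k)\le\Phi+R\cdot opt_k+6\ell\sum_{i\text{ wasted}}g_i.$$

Given the past, a client $y\in Q_i$ is chosen with probability at most $2w(y)/W_i$. The expected contribution of round $i$ to the last sum is therefore at most the sum of $2w(y)r_i$ over those $y\in Q_i$ whose cell already contains a chosen point. For fixed $y$, these scales $r_i$ are at most $\varphi(y)$, and they total at most $2\varphi(y)$ by Lemma 4.2(i). Thus the last sum has expectation at most $4E[\Phi]$. ∎

**Lemma 4.2.** *The following hold in every round $i$.*

*(i) If $y\in T_i$, then $T_i\subseteq B(y,r_i/2)$, and any later round $i'$ with $y\in T_{i'}$ has $r_{i'}\le r_i/2$.*

*(ii) If $y\in T_i$, then $w(B(y,r_i/(2\Lambda^2)))\le\Lambda W_i$.*

*(iii) For any point $v$, the sum of $w(y)d(y,Z_i)$ over the clients with $d(y,Z_i)>R\,d(y,v)$ is at most $6\ell g_i$.*

*Proof.* The inclusion in (i) follows from (2). It implies that $d(y,Z_{i+1})\le r_i/2$, which gives the second claim.

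For (ii), inequality (2) shows that each client in the ball has distance at least $r_i/\Lambda$ to $Z_i$. The ball is thus contained in $T(y,r_i/\Lambda)$, and the claim follows from the maximality of $g_i$.

For (iii), each such $y$ lies in $T(v,r)$, where $r$ is $d(y,Z_i)$ rounded down to a power of two. By (2), $d(y,Z_i)$ is within a factor $\Lambda$ of $d(v,Z_i)$. Hence at most $2\ell+1$ values of $r$ occur, and each contributes at most $2g_i$. ∎

**Lemma 4.3.** *$E\left[\sum_i harm_i(z_i)\right]=O(R\ell^3)\,opt_k$.*

### 4.3. Proof of Lemma 4.3

We first bound the number of times that a client is offered.

**Lemma 4.4.** *For each client $c$ and integer $j$, the expected final value of $N_j(c)$ is $O(\ell)$.*

*Proof.* Let $W=2^j$. Sort the clients by distance from $c$. For each integer $s$ with $0\le s\le8\Lambda$, let $F_s$ be the shortest initial segment of weight at least $sW/4$, if one exists.

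Suppose that $N_j(c)$ rises from $b$ to $b+1$ in round $i$, where $b\ge2\ell$. Let $i_0$ be the first round in which this counter rose, and let $B=B(c,r_i/2)$. Lemma 4.2(i) gives $r_i\le r_{i_0}/\Lambda^2$, so $w(B)\le2\Lambda W$ by Lemma 4.2(ii). Thus some $F_s\subseteq B$ omits less than $W/4$ of the weight of $B$. Note that $B$ contains $T_i$ and is disjoint from $Z_i$.

In round $i$ we have $\nu\ge b$, so the clients of $T_i$ with counter at least $b$ have weight more than $W/2$. Those in $F_s$ have weight at least $W/4$. Each time $N_j(y)$ rose, $y$ had conditional probability at least $w(y)/(2W)$ of being chosen. Therefore the conditional probabilities of choosing a point of $F_s$ in the rounds before $i$ total at least $b/8$, and yet no such point was chosen.

For fixed $s$, the probability that this ever happens is at most $e^{-b/8}$. Indeed, multiply the indicator that $F_s$ has not yet been hit by the exponential of the accumulated conditional probabilities. Since $(1-x)e^x\le1$, this is a nonnegative supermartingale with initial value 1, and the maximal inequality applies.

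Hence the final value of $N_j(c)$ exceeds $b$ with probability at most $(8\Lambda+1)e^{-b/8}$, for all $b\ge2\ell$. The lemma follows. ∎

Now fix a client $c$ and a round $i$ with $c\in Q_i$, and let $y$ be a victim. By (2), $d(y,c)\le\Lambda\max\{D(y),D(c)\}$. Since $d(y,c)>R\,D(y)$, this gives $d(y,c)\le\Lambda D(c)$. We claim that

$$e(y)\,d(c,Z_i)\le R\,D(c)\,d(y,Z_i).\tag{8}$$

By (2), $d(c,Z_i)\le\Lambda\max\{d(y,c),d(y,Z_i)\}$, so the left side is at most $\Lambda\,d(y,c)\,d(y,Z_i)$. This proves (8) for $R=\Lambda^2$. For $p$th powers, the factor $\Lambda$ in the last estimate may be replaced by $2^p$. Moreover, $d(y,c)>3^pD(y)$ and the triangle inequality give $d(y,c)\le(3/2)^pD(c)$. So (8) holds in this case too.

Let $W(c)=w(B(c,\Lambda D(c)))$. From Lemma 4.2(iii), from (8) together with $d(c,Z_i)\ge r_i$, and from the bound on $d(y,c)$, we obtain

$$\frac{harm_i(c)}{W_i}\le\min\left\{6\ell r_i,\ \ 6\ell R\,D(c),\ \ \frac{\Lambda D(c)W(c)}{W_i}\right\}.\tag{9}$$

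Since $c$ is chosen with probability at most $2w(c)/W_i$, it suffices to show that the sum of (9) over the rounds with $c\in Q_i$ has expectation $O(R\ell^3)D(c)$. This is clear if $D(c)=0$. Otherwise, we divide the rounds into three groups.

1. *Rounds with $r_i\le D(c)$.* By Lemma 4.2(i) and the first bound in (9), these contribute $O(\ell)D(c)$.

2. *Rounds with $D(c)<r_i<2\Lambda^3D(c)$.* There are $O(\ell)$ of these. By the second bound, they contribute $O(R\ell^2)D(c)$.

3. *Rounds with $r_i\ge2\Lambda^3D(c)$.* Lemma 4.2(ii) gives $W_i\ge W(c)/\Lambda$, so the class $j$ satisfies $2^j>W(c)/(2\Lambda)$. At most $\ell+1$ of these classes have $2^j\le W(c)$. By Lemma 4.4 and the second bound, they contribute $O(R\ell^3)D(c)$ in expectation. For the remaining classes, Lemma 4.4 and the third bound give a geometric series with sum $O(\Lambda\ell)D(c)$.

This completes the proof of Lemma 4.3. ∎

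## 5. Concluding remarks

We have narrowed the exponent of the deterministic ratio from the interval $[1,4]$ to $[5/2,8/3]$, but we have not determined it. Theorem 2.2 exploits walks through two hubs, while the exponent $8/3$ arises from longer chains of increasingly heavy clients. We do not know whether an instance can force such chains.

It is also open whether the bounds of Theorem 3.2 can be attained by a deterministic polynomial-time algorithm. Finally, our results are asymptotic in $\lambda$ and $p$, and they do not improve the known constants for the $k$-median or $k$-means objectives.
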